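\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\reals{{\mathbb R}}
\def\eps{{\varepsilon}}
\def\td{{\sf td}}
\def\vol{{\rm Vol}}
\def\conv{{\rm conv}}

\begin{document}

\title{How to Find a Point in the Convex Hull Privately, by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ consist of $n$ points on a grid of step $1/X$ in $[0,1]^d$. Kaplan, Sharir and Stemmer showed that if $n=\Omega\bigl(\frac{d^4}{\eps}\log\frac{dX}{\delta}\bigr)$, then a point of Tukey depth at least $n/(4d)$ can be found with $(\eps,\delta)$-differential privacy in $O(n^d)$ time. Their proof treats degenerate inputs by a private recursion into affine subspaces, and obtains the running time from random-walk algorithms for volume estimation and sampling.

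We give a short proof that needs neither. We thicken the Tukey regions slightly, run the exponential mechanism once, and round its outcome by a map that does not depend on the data. The mechanism is implemented exactly, by rejection sampling. The proof also gives \emph{pure} differential privacy in $O(n^d)$ expected time.
\end{abstract}

\section{Introduction}

A statistic computed from personal records can reveal much about the people behind them, even if it contains no names. Differential privacy guards against this by limiting the effect of any one record on the distribution of the output.

\begin{definition}[Dwork et al.~\cite{DMNS06}]
Call two multisets $S,S'$ \emph{neighbors} if one arises from the other by replacing a single element. A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if
\[
\Pr[\mathcal A(S)\in T]\le e^{\eps}\Pr[\mathcal A(S')\in T]+\delta
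\]
for all neighbors $S,S'$ and all events $T$. If $\delta=0$, the privacy is called \emph{pure}.
\end{definition}

Suppose that the records are points in $\reals^d$ and that we want a point of their convex hull. Any input point would do, but a private algorithm cannot simply publish one. In fact, the number of records needed grows with the size of their domain~\cite{BNSV15}, so the problem is posed on a finite grid.

\medskip
\setlength{\fboxsep}{8pt}
\noindent\fbox{\parbox{0.95\textwidth}{
{\bf The Private Interior Point Problem.}
Fix an integer $X\ge2$ and parameters $0<\eps\le1$ and $0<\beta,\delta<1$. The input is a multiset $S$ of $n$ points of $\{0,\frac1X,\ldots,1\}^d$. Design an $(\eps,\delta)$-differentially private algorithm whose output, which may be off the grid, lies in $\conv(S)$ with probability at least $1-\beta$.
}}
\medskip

The main theorem of Kaplan, Sharir and Stemmer~\cite[Theorem 5.1]{KSS20} solves this problem, with $\beta=\delta$, in $O(n^d)$ time\footnote{We keep the conventions of~\cite{KSS20}. The model is the real RAM, with access to uniform samples from $[0,1]$. Running times suppress factors polynomial in $d$, $\log X$, $\log\frac1\eps$ and $\log\frac1\delta$. In all other bounds the hidden constants are absolute, and a hypothesis $n=\Omega(\cdot)$ is meant with a sufficiently large constant.} when $n=\Omega\bigl(\frac{d^4}{\eps}\log\frac{dX}{\delta}\bigr)$. It gives a point of \emph{Tukey depth} at least $n/(4d)$, that is, a point that stays in the hull whenever fewer than $n/(4d)$ input points are deleted. Our purpose is to give a simple proof of this theorem.

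\subsection{Previous Work}

Beimel et al.~\cite{BMNS19} proposed running the exponential mechanism~\cite{MT07} on a refined grid, with Tukey depth as the score. Kaplan et al.~\cite{KSS20} run it on the continuous cube, where it fails if the deep points occupy zero volume. Their proof has three parts. The first bounds from below the volume of a full-dimensional Tukey region. The second handles the remaining inputs: it privately chooses a dimension, privately selects a subspace of that dimension containing many input points, and recurses. The third approximates the mechanism using random walks for volume estimation and sampling. The first two parts alone give pure privacy in time $O(n^{1+(d-1)\lfloor d/2\rfloor})$ \cite[Theorem 4.9]{KSS20}.

A second approach, also from~\cite{BMNS19}, fixes one coordinate at a time. It composes $d$ adaptive calls to a private optimizer for quasi-concave functions, on successively refined domains. It leads to sample bounds with a much milder dependence on $X$, and is developed further in~\cite{AAS26,NTY26}. Gao and Sheffet~\cite{GS20} implement it by linear programming, and note that a private binary search can serve as the optimizer. They treat $d$ as a constant, and assume that degeneracies have been removed by the procedure of~\cite{KSS20}. Finally, Kaplan et al.~\cite{KMMST24} find a point in the hull in polynomial time, through private linear programming, with a sample bound that grows as $d^{17}$.

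\subsection{Our Construction}

Our algorithm has a single private step and treats all inputs alike.

\medskip\noindent{\bf Thicken.}
We score a point $x$ by the largest depth attained within a tiny distance $\rho$ of $x$. The top score is then attained on a whole cube, so the exponential mechanism returns a point that is \emph{near} a deep point. This kind of smoothing appears, for example, in Asi and Duchi~\cite{AD20}.

\medskip\noindent{\bf Round.}
A point near a deep point may still be outside the hull. Our main observation is that this can be repaired \emph{without looking at the data}, and hence at no cost in privacy. Depth is determined by linear inequalities with bounded integer coefficients, and a simultaneous Diophantine approximation of $x$ satisfies every such inequality that $x$ nearly satisfies. This rounding device comes from Gr\"otschel, Lov\'asz and Schrijver~\cite[Chapter 6]{GLS88} and Frank and Tardos~\cite{FT87}. Together with the thickening, it replaces the first two parts of the proof in~\cite{KSS20} (Section~\ref{sec:round}).

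\medskip\noindent{\bf Sample by rejection.}
Following Betke and Henk~\cite{BH93}, we enclose each thickened region in a parallelepiped whose volume is at most $d!$ times larger. Rejection sampling then needs at most $d!$ trials on average. We can afford them, because a region has only $O\bigl(\binom{n}{d-1}\bigr)$ constraints, and the factorials cancel. This replaces the third part (Section~\ref{sec:time}).

\medskip
The proof uses three classical results, none of which concerns privacy: the centerpoint theorem, the LLL algorithm, and low-dimensional linear programming. It does not rely on any lemma of~\cite{KSS20}.

\section{Preliminaries}

We scale by $X$, so from now on $S$ is a multiset of $n$ points of $\{0,1,\ldots,X\}^d$. Points of $S$ are always counted with multiplicity.

\subsection{Tukey depth}

The \emph{Tukey depth} $\td_S(y)$ of $y\in\reals^d$ is the least number of points whose deletion from $S$ leaves $y$ outside the convex hull. It is also the minimum of $|S\cap h|$ over the closed halfspaces $h$ containing $y$, so it changes by at most $1$ when $S$ is replaced by a neighbor. By the centerpoint theorem (see~\cite{Mat02}), the maximum depth $k^*$ satisfies $k^*\ge n/(d+1)\ge n/(2d)$. The \emph{Tukey regions} are
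\[
D_{\ge k}=\{y\in[0,X]^d \mid \td_S(y)\ge k\},\qquad k=0,1,\ldots,n .
\]

Let $P$ be the set of distinct points of $S$, together with the origin and the $d$ standard unit vectors. Let $H$ be the family of closed halfspaces whose bounding hyperplane is spanned by points of $P$. The extra points make the following familiar description valid for degenerate $S$ too.

\begin{lemma}\label{lem:H}
For every $y\in\reals^d$ we have $\td_S(y)=\min\{\,|S\setminus h| : h\in H,\ y\notin h\,\}$. Each $h\in H$ is given by an inequality $a\cdot y\le b$ with $a\in\mathbb Z^d$, $b\in\mathbb Z$ and $\|a\|_1\le(dX)^d$.
\end{lemma}

\begin{proof}
If $y\notin h$, then deleting $S\setminus h$ leaves $y$ outside the hull, so $\td_S(y)\le|S\setminus h|$. For the reverse inequality it suffices to show that $\conv(T)$ is an intersection of members of $H$, for each $T\subseteq S$. Indeed, if $y\notin\conv(T)$, then some $h\in H$ contains $T$ but not $y$, and $|S\setminus h|\le|S\setminus T|$.

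Add points of $P$ to $T$ one by one, each outside the current affine hull, until the convex hull is a $d$-dimensional polytope. Each step forms a pyramid over the previous hull, so $\conv(T)$ is a face of this polytope (possibly an improper one). It is therefore defined by the facet inequalities of the polytope, with some of them turned into equalities. Both sides of each facet hyperplane belong to $H$, as required.

Finally, the hyperplane spanned by $p_1,\ldots,p_d\in P$ has a normal $a$ whose entries are the signed $(d-1)\times(d-1)$ minors of the matrix with rows $p_2-p_1,\ldots,p_d-p_1$. They are integers of absolute value at most $(d-1)!\,X^{d-1}$, and $b=a\cdot p_1$ is an integer.
\end{proof}

\subsection{Two classical algorithms}

\begin{theorem}[Lenstra, Lenstra and Lov\'asz {\cite[Proposition 1.39]{LLL82}}]\label{thm:lll}
There is a deterministic polynomial-time algorithm that, given $\bar x\in\mathbb Q^d$ and a rational $0<\eta<1$, finds $p\in\mathbb Z^d$ and an integer $q$ with
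\[
\|p-q\bar x\|_\infty\le\eta\qquad\text{and}\qquad 1\le q\le2^{d(d+1)/4}\eta^{-d}.
\]
\end{theorem}

\begin{theorem}[Clarkson~\cite{Cla95}; Matou\v{s}ek, Sharir and Welzl~\cite{MSW96}]\label{thm:lp}
There is a randomized algorithm that, given a linear program with $d$ variables, $m$ constraints with real coefficients, and a bounded feasible region, finds an optimal point or correctly reports infeasibility. Its expected number of arithmetic operations is $O(d^2m)+e^{O(\sqrt{d\ln d})}$.
\end{theorem}

\section{Handling degeneracies by rounding}\label{sec:round}

In this section we define the algorithm and prove its privacy and utility. Put
\[
A=(dX)^d,\qquad Q=2^{d^2}(2A)^d,\qquad \rho=\frac1{5AQ},
\]
and note that $\ln(X/\rho)=O(d^2\log(dX))$.

\paragraph*{The rounding map.}
Given $x\in\reals^d$, round each coordinate down to a multiple of $\rho$, obtaining $\bar x$. Apply Theorem~\ref{thm:lll} to $\bar x$ with $\eta=1/(2A)$, so that $q\le Q$, and set $R(x)=p/q$. The map $R$ depends only on $d$ and $X$.

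\begin{lemma}\label{lem:round}
If $\|x-z\|_\infty\le\rho$, then $\td_S(R(x))\ge\td_S(z)$ for every input $S$.
\end{lemma}

\begin{proof}
We have
\[
\|p-qz\|_\infty\le\|p-q\bar x\|_\infty+q\|\bar x-z\|_\infty\le\frac1{2A}+2Q\rho<\frac1A .
\]
Let $h\in H$ contain $z$, and write it as $a\cdot y\le b$ as in Lemma~\ref{lem:H}. Since $\|a\|_1\le A$, we get
\[
a\cdot p<q\,(a\cdot z)+1\le qb+1 .
\]
Both $a\cdot p$ and $qb$ are integers, so $a\cdot p\le qb$. Thus every member of $H$ that contains $z$ also contains $R(x)$, and the claim follows from Lemma~\ref{lem:H}.
\end{proof}

\paragraph*{The algorithm.}
For $k=0,\ldots,k^*$, define the thickened region
\[
K_k=D_{\ge k}+[-\rho,\rho]^d .
\]
These are nested convex polytopes with nonempty interior, and $K_0=[-\rho,X+\rho]^d$ does not depend on $S$. The \emph{score} of a point $x\in K_0$ is
\[
s(x)=\max\{k : x\in K_k\}=\max\{\td_S(z) : \|x-z\|_\infty\le\rho\}.
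\]
The algorithm is the exponential mechanism~\cite{MT07} for this score, followed by rounding.
\begin{enumerate}
\item Draw $x\in K_0$ with density proportional to $e^{\eps s(x)/2}$.
\item Output $R(x)$.
\end{enumerate}

\paragraph*{Privacy.}
Replacing $S$ by a neighbor changes each score by at most $1$. Hence $e^{\eps s(x)/2}$ and its integral over $K_0$ each change by a factor of at most $e^{\eps/2}$, and the density of $x$ changes by a factor of at most $e^\eps$. The output is a fixed function of $x$, so the algorithm is $(\eps,0)$-differentially private.

\paragraph*{Utility.}
The region $K_{k^*}$ contains a cube of side $2\rho$, while $\vol(K_0)\le(2X)^d$. Since $k^*\ge n/(2d)$,
\[
\Pr\Bigl[s(x)<\frac n{4d}\Bigr]\le\frac{(2X)^d\,e^{\eps n/(8d)}}{(2\rho)^d\,e^{\eps k^*/2}}\le\Bigl(\frac X\rho\Bigr)^{d}e^{-\eps n/(8d)} .
\]
This is at most $\beta$ once $n\ge\frac{8d}{\eps}\bigl(d\ln\frac X\rho+\ln\frac1\beta\bigr)$. By Lemma~\ref{lem:round}, the output has depth at least $s(x)$. We have proved the following.

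\begin{theorem}\label{thm:pure}
The algorithm is $(\eps,0)$-differentially private. If $n=\Omega\bigl(\frac{d^4}{\eps}\log(dX)+\frac d\eps\log\frac1\beta\bigr)$, then its output has Tukey depth at least $n/(4d)$ with probability at least $1-\beta$.
\end{theorem}

\section{An $O(n^d)$ algorithm via rejection sampling}\label{sec:time}

Step 2 takes time polynomial in $d$ and $\log X$ (we find $\bar x$ by binary search), so it remains to implement Step 1. This section proves the following theorem, whose second part is the main theorem of~\cite{KSS20}.

\begin{theorem}\label{thm:main}
{\rm (i)} If $n\ge d^2$, then the algorithm of Theorem~\ref{thm:pure} can be implemented exactly in $O(n^d)$ expected time.

\smallskip\noindent
{\rm (ii)} If $n=\Omega\bigl(\frac{d^4}{\eps}\log\frac{dX}{\delta}\bigr)$, then there is an $(\eps,\delta)$-differentially private algorithm that runs in $O(n^d)$ worst-case time and, with probability at least $1-\delta$, outputs a point of Tukey depth at least $n/(4d)$.
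\end{theorem}

\subsection{Optimizing over the Tukey regions}

To keep the linear programs small, we group the halfspaces by the $(d-1)$-tuples of points on their boundaries. This idea is used for full-dimensional regions in~\cite{LMM19} and~\cite[Lemma 3.1]{KSS20}.

\begin{lemma}\label{lem:lp}
Let $n\ge d^2$. After $O(n^d)$ preprocessing time, we can answer each of the following queries, for any $k\in\{0,\ldots,n\}$, in $O(n^{d-1}/d!)$ expected time: decide whether $D_{\ge k}$ meets a given axis-parallel cube, or optimize a given linear function over $D_{\ge k}$.
\end{lemma}

\begin{proof}
Since $\log|P|\le d\log(X+1)$, merging repeated points of $S$, or sorting $P$, takes $O(n)$ time in our notation. For $d=1$ the regions are intervals that we read off the sorted input, so assume $d\ge2$.

By Lemma~\ref{lem:H}, $D_{\ge k}$ is the intersection of $[0,X]^d$ with those $h\in H$ for which $|S\setminus h|<k$. Fix a set $\sigma$ of $d-1$ affinely independent points of $P$, and consider the at most $2|P|$ members of $H$ whose boundary contains $\sigma$. Projecting along the affine hull of $\sigma$ turns them into halfplanes whose boundaries pass through a common point $o$. Sort the projections of the points of $P$ by angle around $o$, ignoring those equal to $o$. Rotating a halfplane once around $o$ then gives all the counts $|S\setminus h|$.

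Now insert these halfplanes into a list in order of increasing count (by bucket sort), and for each $k$ record the list once all those of count less than $k$ have been inserted. We never need to keep more than four. Indeed, among five normal vectors in the plane, some three consecutive ones span an angle of at most $4\pi/5<\pi$, and then the middle halfplane is redundant and can be dropped. The work for $\sigma$ takes $O(n)$ time.

Every $h\in H$ arises from some $\sigma$. As $n\ge d^2$, the number of sets $\sigma$ is at most
\[
\binom{n+d+1}{d-1}\le N:=\frac{e\,n^{d-1}}{(d-1)!}.
\]
So the preprocessing takes $O(n^d)$ time, and each query is a linear program with at most $4N+4d$ constraints. Since $N\ge d^{d-1}$, the bound in Theorem~\ref{thm:lp} is $O(d^2N)$, which is $O(n^{d-1}/d!)$ in our notation.
\end{proof}

\subsection{Enclosing a region in a parallelepiped}

The next construction is due to Betke and Henk~\cite{BH93}. We include its proof.

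\begin{lemma}\label{lem:box}
Let $K\subset\reals^d$ be a compact convex set with nonempty interior. By optimizing $2d$ linear functions over $K$, we can find a parallelepiped $B\supseteq K$ with $\vol(B)\le d!\,\vol(K)$.
\end{lemma}

\begin{proof}
For $i=1,\ldots,d$, choose a vector $c_i\ne0$ orthogonal to $g_1,\ldots,g_{i-1}$, find points $u_i$ and $v_i$ that minimize and maximize $c_i\cdot x$ over $K$, and put $g_i=v_i-u_i$. Then $K$ is contained in
\[
B=\{x : c_i\cdot u_i\le c_i\cdot x\le c_i\cdot v_i\ \text{ for } i=1,\ldots,d\}.
\]
Let $C$ be the matrix with rows $c_i$, and $M$ the matrix with columns $g_i$. The product $CM$ is triangular, with diagonal entries $c_i\cdot g_i>0$. So $C$ is invertible and maps $B$ onto a box of volume $\det(CM)$, which gives $\vol(B)=|\det M|$.

It remains to show that a compact convex set $K$ with linearly independent chord vectors $g_1,\ldots,g_d$ has volume at least $|\det M|/d!$. This is clear for $d=1$. For $d>1$, let $K'$ be the orthogonal projection of $K$ along $g_d$. By induction, applied to the projections of the other chords,
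\[
\vol_{d-1}(K')\ge\frac{|\det M|}{\|g_d\|_2\,(d-1)!}.
\]
The length of the fiber of $K$ over a point of $K'$ is a nonnegative concave function, and somewhere it is at least $\|g_d\|_2$. The region under its graph thus contains a cone with base $K'$ and height $\|g_d\|_2$. Hence $\vol(K)\ge\|g_d\|_2\,\vol_{d-1}(K')/d\ge|\det M|/d!$.
\end{proof}

\subsection{Implementing the exponential mechanism}

\paragraph*{Exact sampling.}
Use Lemma~\ref{lem:lp} to find $k^*$, by testing each region for emptiness. For each $k\le k^*$, compute a parallelepiped $B_k\supseteq K_k$ by Lemma~\ref{lem:box}. (To optimize over $K_k$, optimize over $D_{\ge k}$ and add an optimal corner of $[-\rho,\rho]^d$.) As in~\cite[Section 5.2]{KSS20}, we write the target density as a mixture over nested regions. Put $w_0=1$ and $w_k=e^{\eps k/2}-e^{\eps(k-1)/2}$ for $k\ge1$, so that
\begin{equation}\label{eq:mix}
\sum_{k:\,x\in K_k}w_k=e^{\eps s(x)/2}\qquad\text{for all }x\in K_0 .
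\end{equation}
Let $W=\sum_{k=0}^{k^*}w_k\vol(B_k)$, and repeat the following trial until it accepts.
\begin{quote}
Choose $k$ with probability $w_k\vol(B_k)/W$, draw $x$ uniformly from $B_k$, and accept $x$ if $x\in K_k$, that is, if $D_{\ge k}$ meets the cube $x+[-\rho,\rho]^d$.
\end{quote}
By~\eqref{eq:mix}, a trial produces and accepts $x$ with density $e^{\eps s(x)/2}/W$. So the accepted point has exactly the distribution required in Step 1, whichever parallelepipeds were used.

\paragraph*{Complexity.}
Finding $k^*$ and the parallelepipeds takes $O(dn)$ queries to Lemma~\ref{lem:lp}. A trial accepts with probability
\[
\frac{\sum_k w_k\vol(K_k)}{\sum_k w_k\vol(B_k)}\ge\frac1{d!},
\]
so the expected number of trials is at most $d!$. Each trial takes one query and $O(n)$ further time. Since $d!\le n^{d-1}$, the total expected time is
\[
O\Bigl(n^d+(dn+d!)\,\frac{n^{d-1}}{d!}+d!\,n\Bigr)=O(n^d).
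\]
This proves Theorem~\ref{thm:main}(i).

\paragraph*{Worst-case time.}
Restart any call to the linear programming algorithm that exceeds twice the bound on its expected time. Each attempt finishes with probability at least $1/2$, and the output distribution is unaffected. Now, from \emph{any} state of the computation, the expected remaining time is at most some $\tau=O(n^d)$ that depends only on $n$, $d$ and $X$. By repeated use of Markov's inequality, the algorithm runs for more than $2\tau j$ steps with probability at most $2^{-j}$.

Take $j=\lceil\log_2(4/\delta)\rceil$, and output the origin if the algorithm has not finished after $2\tau j$ steps. On every input, this changes the probability of any event by at most $\delta/4$. Since $(1+e^\eps)\delta/4\le\delta$, the truncated algorithm is $(\eps,\delta)$-differentially private. The hypothesis of part (ii) implies both $n\ge d^2$ and the hypothesis of Theorem~\ref{thm:pure} with $\beta=\delta/2$. So the output has depth at least $n/(4d)$ with probability at least $1-\delta/2-\delta/4\ge1-\delta$. This proves Theorem~\ref{thm:main}(ii). \qed

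\section{Conclusions}

One application of the exponential mechanism, followed by a fixed rounding map, gives the theorem of~\cite{KSS20} for all inputs. The parameter $\delta$ serves only to turn an expected running time into a worst-case one.

Lemma~\ref{lem:round} does not depend on how $x$ was produced. It converts any private algorithm that gets within distance $\rho=(dX)^{-O(d^2)}$ of a deep point into one that outputs a deep point, with the same privacy and with polynomial overhead. In looking for faster algorithms with few samples, it is therefore enough to solve this approximate problem.

\end{document}
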